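# When a Gaussian Denoiser Can Follow a Bregman Step: A Sharp Threshold for Plug-and-Play Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

The plug-and-play inertial Bregman proximal DC algorithm (PnP-iBPDCA) treats phase retrieval by applying a Gaussian denoiser after a gradient step in a quartic Bregman geometry. The two steps use different metrics, so in general the iteration minimizes no objective. We determine when it nevertheless recovers the signal locally for every denoiser that fits the signal. The answer depends on one angle in measurement space, whose critical value tends to $30^\circ$ for signals of large norm. For tight frames, recovery holds whenever the kurtosis of the measured field is at most $4$, and this constant is optimal. Coded diffraction meets the condition with high probability, even with one mask. Gaussian measurements instead have a sharp oversampling threshold, about $3.18$ in the real case, although a ratio of $2$ already determines the signal. We also show that global convergence fails even for convex priors, and that correcting one scalar in the update restores it without retraining.

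## 1 Introduction

We study the recovery of a signal $x^\star\in\mathbb R^n$, $n\ge2$, from the intensities

$$d=|\mathcal Kx^\star|^2+\omega,\qquad \mathcal K\in\mathbb C^{m\times n},$$

where $\omega$ is noise. The data term $f(x)=\frac14\||\mathcal Kx|^2-d\|^2$ is split as $f_1-f_2$ and paired with a quartic kernel $h$:

$$f_1(x)=\tfrac14\||\mathcal Kx|^2\|^2+\tfrac14\|d\|^2,\qquad f_2(x)=\tfrac12\langle d,|\mathcal Kx|^2\rangle,\qquad h(x)=\tfrac14\|x\|^4+\tfrac12\|x\|^2 .$$

Starting from $x^{-1}=x^0$, the PnP-iBPDCA of Chow et al. (2024) computes

$$
\begin{aligned}
y^k&=x^k+\beta_k(x^k-x^{k-1}),\\
p^k&=\nabla h(y^k)-\lambda\big(\nabla f_1(y^k)-\nabla f_2(x^k)\big),\\
x^{k+1}&=\mathcal D\big(\nabla h^*(p^k)\big).
\end{aligned}\tag{1}
$$

Here $\mathcal D=I-\nabla g$ is a Gaussian denoiser. The inertia $\beta_k\in[0,1)$ is chosen so that

$$D_h(x^k,y^k)\le\lambda(\delta-\epsilon)D_h(x^{k-1},x^k),\qquad 0<\epsilon\le\delta<1,\tag{2}$$

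where $D_h$ is the Bregman distance.

**Two geometries.** Chow et al. analyze (1) by regarding $\mathcal D$ as a Bregman proximal operator. Their argument presupposes a function with gradient $\nabla^2h(y)\mathcal D(y)$. This field has a symmetric Jacobian only if $\nabla^2h(y)$ and $\nabla^2g(y)$ commute. That is automatic for the Euclidean kernel used in their Rician experiments. For the quartic kernel it requires every $y\ne0$ to be an eigenvector of $\nabla^2g(y)$, which training does not enforce. Yet the method performs well on coded diffraction patterns. We therefore ask:

> For which measurements does (1) recover the signal, whichever denoiser fitting that signal is plugged in?

**Contributions.**

- We give a local criterion that is exact apart from its equality case. Let $\Theta$ be the angle between the intensity vector and its variations at fixed signal norm, and let $\rho=\|x^\star\|^2/(1+2\|x^\star\|^2)$. If $\sin\Theta>\rho$, convergence is linear and robust to noise. If $\sin\Theta<\rho$, a Wiener filter centered at $x^\star$ makes $x^\star$ unstable. The threshold is the same for all admissible step sizes and all constant inertia up to $0.3$.
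- For tight frames, conservation of energy gives the sufficient condition $m\|d\|_2^2\le4\|d\|_1^2$ on the noiseless data. The constant $4$ is optimal. Coded diffraction satisfies it with high probability for any number of masks.
- For Gaussian measurements we compute the limit of $\Theta$ and obtain a sharp oversampling threshold.
- We show that (1) can fail to converge from an open set of starting points, even for coded diffraction with a convex prior. We then give a globally convergent correction that uses the same denoiser.

**Organization.** Section 2 discusses earlier work. Section 3 states the criterion, and Section 4 applies it to measurement models. Section 5 treats global behavior, and Section 6 concludes. Quoted results and deferred proofs are in the appendices.

## 2 Related Work

### 2.1 Bregman Methods for Phase Retrieval

Bolte et al. (2018) introduced the quartic kernel for quadratic inverse problems, and Takahashi et al. (2022) combined it with a difference-of-convex (DC) splitting. Godeme et al. (2023) proved recovery by mirror descent for Gaussian measurements and for the coded diffraction model of Candès et al. (2015). None of these methods contains a step in a second geometry.

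### 2.2 Plug-and-Play Method

Hurault et al. (2022) showed that gradient step denoisers with contractive residual are Euclidean proximal operators. Recent convergent schemes, such as that of Parenti et al. (2026), build on this fact. Hurault et al. (2023) obtained a Bregman counterpart by training a denoiser for the kernel.

Al-Shabili et al. (2022) allow any Lipschitz denoiser after a mirror step, but need a strongly convex data term and a contraction inequality. Even with local constants at $x^\star$ and a nonexpansive denoiser, their inequality requires $\nabla^2f(x^\star)$ to have condition number below $1+\|x^\star\|^{-2}$. Our tight-frame result places no bound on this condition number.

### 2.3 Unmatched Metrics and Inertia

Savanier et al. (2022) give convergence conditions for penalized least squares with different metrics in the gradient and proximal steps. Hong et al. (2024) study preconditioned PnP for least squares, with fixed preconditioners chosen to commute with the Hessian. Table 1 compares these results.

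| Work | Metrics | Data term | Guarantee |
|---|---|---|---|
| Hurault et al. (2022, 2023) | matched | smooth or relatively smooth | global |
| Al-Shabili et al. (2022) | unmatched | strongly convex | sufficient condition |
| Savanier et al. (2022), Hong et al. (2024) | unmatched | least squares | sufficient conditions |
| This paper | unmatched | phase retrieval | sharp local threshold |

*Table 1: Convergence results for a gradient step followed by a denoiser or proximal step.*

Several of our tools are classical. Commuting Hessians govern compositions of gradient maps (Frisch et al., 2012). The symmetric part of a matrix governs its stability under positive definite multipliers (Ostrowski and Schneider, 1962; Carlson, 1968). Our summation argument is the circle criterion of control theory, as used in optimization by Lessard et al. (2016). The inertia bound $0.3$ is close to the bound $1/3$ of Alvarez and Attouch (2001). The new points are that the criterion loses nothing for (1), and that it can be evaluated sharply in terms of the measurements.

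## 3 Local Analysis of PnP-iBPDCA

We first define the relevant angle and relate it to the linearized iteration. We then state the convergence theorem and its converse.

### 3.1 Notations and Preliminaries

We write $\odot$ for the entrywise product, $\dagger$ for the conjugate transpose, and $\mathbb B_r$ for the closed ball of radius $r$ about $x^\star$.

**Definition 1 (Denoisers).** A map $\mathcal D$ is *$1/\ell$-cocoercive* on a set if, for all $z,z'$ in that set,

$$\|\mathcal Dz-\mathcal Dz'\|^2\le\ell\langle\mathcal Dz-\mathcal Dz',z-z'\rangle .$$

For $\ell=1$ it is called *firmly nonexpansive*. A *gradient step (GS) denoiser* is a map $I-\nabla g$ with $g\in C^2(\mathbb R^n)$ and $\sup\|\nabla^2g\|<1$.

Put $d^\star=|\mathcal Kx^\star|^2$ and define $J\in\mathbb R^{m\times n}$ by

$$Jv=\operatorname{Re}\big(\overline{\mathcal Kx^\star}\odot\mathcal Kv\big).$$

Then $2J$ is the Jacobian of the intensity map at $x^\star$, and $Jx^\star=d^\star$.

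**Assumption 1.** (i) $J$ is injective. (ii) $Lh-f_1$ is convex and $0<\lambda<1/L$.

Part (i) is first-order identifiability, and it implies $d^\star\ne0$. Part (ii) is the usual step size condition.

**Definition 2 (Intensity angle).** Let $\mathcal V=\{Jv:v\perp x^\star\}$. Define $\Theta\in[0,\pi/2]$ and $\rho\in(0,\frac12)$ by

$$\sin\Theta=\frac{\operatorname{dist}(d^\star,\mathcal V)}{\|d^\star\|},\qquad\rho=\frac{\|x^\star\|^2}{1+2\|x^\star\|^2}.$$

A small $\Theta$ means that, in the data, a change in the norm of the signal resembles a change in its direction.

### 3.2 The Linearized Iteration

Let $H,A,A_1,A_2$ be the Hessians of $h,f,f_1,f_2$ at $x^\star$ for $\omega=0$. Then $A=2J^\top J$. The matrix $H$ has eigenvalue $h_1=1+3\|x^\star\|^2$ along $x^\star$ and $h_2=1+\|x^\star\|^2$ on its orthogonal complement, so $\rho=(h_1-h_2)/(h_1+h_2)$. Set

$$T=I-\lambda H^{-1}A,\qquad M=I-\lambda H^{-1}A_1,\qquad\sigma=\min_{\|v\|=1}\langle v,H^{-1}Av\rangle,\qquad w=1-\lambda\sigma .$$

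The input of the denoiser in (1) is

$$\nabla h^*(p^k)=x^\star+T(x^k-x^\star)+M(y^k-x^k)+R(x^k,y^k).\tag{3}$$

The remainder $R$ is smooth in $(x,y,\omega)$. It vanishes, together with its $(x,y)$-derivative, at $(x^\star,x^\star,0)$.

**Lemma 3 (Angle criterion).** *Under Assumption 1(i), $\sigma$ has the sign of $\sin\Theta-\rho$.*

*Proof.* Write $v=\xi x^\star+u$ with $u\perp x^\star$, and put $\xi'=\xi(h_1+h_2)/(2h_1)$. Then

$$\tfrac{h_2}2\langle v,H^{-1}Av\rangle=\big\langle\tfrac{h_2}{h_1}\xi d^\star+Ju,\ \xi d^\star+Ju\big\rangle=\|Ju+\xi'd^\star\|^2-\rho^2\xi'^2\|d^\star\|^2 .$$

This is positive when $\xi=0$ and $u\neq0$. When $\xi\ne0$, its minimum over $u$ is $\xi'^2\|d^\star\|^2(\sin^2\Theta-\rho^2)$. ∎

Positivity of $\sigma$ does not imply $\|T\|\le1$, so a contraction argument cannot reach the threshold. We use the next inequality instead. Its proof is in Appendix B.1.

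**Lemma 4 (Frequency inequality).** *Suppose Assumption 1 holds.*

*(i) If $\sigma\ge0$, then for all unit $v\in\mathbb C^n$, $t\in\mathbb R$ and $\beta\in[0,0.3]$,*

$$\operatorname{Re}\big[e^{-it}v^\dagger Tv+\beta(e^{-it}-e^{-2it})v^\dagger Mv\big]\le w .$$

*(ii) Every real unit vector with $\langle v,Tv\rangle=w$ satisfies $\langle v,Mv\rangle\ge0$.*

### 3.3 Convergence of PnP-iBPDCA

The next two theorems are proved in Appendices B.2 and B.3.

**Theorem 5 (Uniform local convergence).** *Suppose Assumption 1 holds. Fix $r_0>0$, $B\ge0$ and $\ell\ge1$ with $\ell(1-\lambda\sigma)<1$. There are $c,C>0$ and $\nu\in(0,1)$, independent of the denoiser, with the following property.*

*Let $\mathcal D$ be $1/\ell$-cocoercive on $\mathbb B_{r_0}$. Let $\beta_k\in[0,0.3]$ satisfy $\sum_k|\beta_{k+1}-\beta_k|\le B$, and suppose*

$$\|x^0-x^\star\|+\|\omega\|+\|\mathcal Dx^\star-x^\star\|\le c .$$

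*Then (1) converges to a point $\bar x$ that depends on neither $x^0$ nor $\{\beta_k\}$, and*

$$\|x^k-\bar x\|\le C\nu^k\|x^0-\bar x\|,\qquad\|\bar x-x^\star\|\le C\big(\|\omega\|+\|\mathcal Dx^\star-x^\star\|\big).$$

**Theorem 6 (Instability).** *Suppose Assumption 1 holds and $\omega=0$. Let $\ell\in[1,2)$ satisfy $\ell(1-\lambda\sigma)>1$. There is a GS denoiser $\mathcal Dz=x^\star+W(z-x^\star)$, with $0\prec W\prec\ell I$, for which the following hold.*

*(i) There are $r>0$ and a nonempty open cone with vertex $x^\star$ such that every run started in the cone leaves $\mathbb B_r$, for any choice of $\beta_k\in[0,1]$.*

*(ii) If $\beta_k\equiv0$, the starting points whose runs converge to $x^\star$ form a Lebesgue null set.*

For $\ell=1$, this $\mathcal D$ is the posterior mean under Gaussian noise of variance $\gamma^2$ for the prior $\mathcal N(x^\star,\gamma^2W(I-W)^{-1})$. Its potential $g$ is strongly convex and minimized at $x^\star$.

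Call $(\mathcal K,x^\star)$ *stable for all denoisers* if the noiseless iteration converges linearly to $x^\star$ from all sufficiently close starting points, for every GS denoiser whose potential has a local minimum at $x^\star$. No convexity of the potential is required.

**Corollary 7 (Sharp threshold).** *Suppose Assumption 1 holds, and let the inertia be constant or monotone in $[0,0.3]$. Then $(\mathcal K,x^\star)$ is stable for all denoisers if $\sin\Theta>\rho$, and it is not if $\sin\Theta<\rho$.*

*Proof.* In the first case $\sigma>0$, so $\ell w<1$ for some $\ell>1$. At a local minimum of $g$ we have $\mathcal Dx^\star=x^\star$, and $0\preceq\nabla\mathcal D\preceq\ell I$ on a small ball. Integrating along segments shows that $\mathcal D$ is $1/\ell$-cocoercive there, so Theorem 5 applies. In the second case $w>1$, and Theorem 6 applies with $\ell=1$. ∎

**Remark 8.** The instability comes from the mismatch alone. Without a denoiser, the Jacobian $T$ has spectrum in $[0,1)$. With a small Euclidean gradient step, the Jacobian $\nabla\mathcal D(x^\star)(I-\lambda A)$ has norm below one.

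The restriction to $\beta\le0.3$ is mild. Near $x^\star$, condition (2) permits inertia up to about $\sqrt{\lambda(\delta-\epsilon)}$. For unit-norm rows, Chow et al. state the constant $L=3m$, and then this bound is below $0.3$ whenever $m\ge4$.

## 4 Measurement Models

We now evaluate the criterion for the standard models. The step size and inertia are as in Corollary 7.

### 4.1 Application to Coded Diffraction

Call $\mathcal K$ *tight* if $\operatorname{Re}(\mathcal K^\dagger\mathcal K)$ is a positive multiple of $I$. The kurtosis of the field $\mathcal Kx^\star$ can be read from the intensities:

$$\operatorname{kurt}=\frac{m\sum_r(d_r^\star)^2}{(\sum_rd_r^\star)^2}.$$

**Theorem 9 (Kurtosis four).** *Let $\mathcal K$ be tight and $J$ injective. Then $\sin\Theta\ge\operatorname{kurt}^{-1/2}$, with equality if $m=n$. In particular, $(\mathcal K,x^\star)$ is stable for all denoisers whenever $\operatorname{kurt}\le4$. No larger constant has this property.*

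*Proof.* By tightness, $\langle\mathbf 1,Jv\rangle$ is a multiple of $\langle x^\star,v\rangle$. Hence $\mathbf 1\perp\mathcal V$, and

$$\operatorname{dist}(d^\star,\mathcal V)\ge\langle\mathbf 1,d^\star\rangle/\sqrt m .$$

This is the claimed inequality. If $m=n$, then $\mathcal V=\mathbf 1^\perp$ and equality holds. If $\operatorname{kurt}\le4$, then $\sin\Theta\ge\frac12>\rho$.

For optimality, take any $k_0>4$ and $\mathcal K=I_n$ with $n>k_0$. Choose $x^\star$ with nonzero entries and $\operatorname{kurt}=k_0$. Scaling $x^\star$ up leaves $\sin\Theta=k_0^{-1/2}<\frac12$ unchanged, while $\rho\to\frac12$. ∎

In coded diffraction with $P$ masks, $\mathcal Kx$ stacks the vectors $\mathcal F(\mathcal M^{(s)}\odot x)$ for $s=1,\dots,P$. Here $\mathcal F$ is the unitary Fourier transform on a periodic grid of $n$ pixels. We take the mask entries to be independent and uniform on the unit circle. This operator is tight.

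**Theorem 10 (Any number of masks).** *Let $x^\star$ have at least three nonzero pixels, and let $P\ge1$. Then $J$ is almost surely injective, and $(\mathcal K,x^\star)$ is stable for all denoisers with probability at least*

$$1-\frac{\|x^\star\|_4^4}{P\,\|x^\star\|_2^4}.$$

For images with spread-out energy, the failure probability is $O(1/(Pn))$.

*Proof.* Injectivity and kurtosis are scale invariant, so we work with $x=x^\star/\|x^\star\|$.

*Injectivity.* One mask $\mathcal M$ suffices. By Fourier inversion, $Jv=0$ is equivalent to

$$\sum_j\mathcal M_{j+t}\mathcal M_j^{-1}(x_jv_{j+t}+v_jx_{j+t})=0\quad\text{for every shift }t .$$

The determinant of this system is a Laurent polynomial in the mask entries. Some pixel, which we label $0$, has $0<x_0^2\le\frac13$. Multiply the equations with $t\ne0$ by $\mathcal M_0$, and let the complex variable $\mathcal M_0$ tend to zero. The limiting system is

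$$x_0v_t+x_tv_0=0\quad(t\ne0),\qquad\langle x,v\rangle=0 .$$

It gives $v_0(2x_0^2-1)=0$, and hence $v=0$. The determinant is therefore a nonzero Laurent polynomial, which vanishes only on a null subset of the torus.

*Kurtosis.* The kurtosis is the average of $P$ independent copies of

$$Y=n\|\mathcal F(\mathcal M\odot x)\|_4^4=\sum_{i+j=k+l}x_ix_jx_kx_l\,\mathcal M_i\mathcal M_j\overline{\mathcal M_k\mathcal M_l}.$$

The terms with $\{i,j\}=\{k,l\}$ sum to $2-\|x\|_4^4$. In every other term the two pairs are disjoint, so each nonconstant monomial occurs at most four times. Distinct monomials are orthonormal. Thus $\mathbb EY=2-\|x\|_4^4$, and Young's convolution inequality gives

$$\operatorname{Var}Y\le4\sum_{i+j=k+l}x_i^2x_j^2x_k^2x_l^2=4\|x^2*x^2\|_2^2\le4\|x\|_4^4 .$$

By Chebyshev's inequality, $\mathbb P(\operatorname{kurt}>4)\le\|x\|_4^4/P$. Now apply Theorem 9. ∎

### 4.2 Application to Gaussian Measurements

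Let $\mathcal K$ have independent standard Gaussian entries, real or complex, and put $Z=|\mathcal K_{11}|^2$. Then $\mathbb EZ=1$, and $\mathbb EZ^2$ equals $3$ in the real case and $2$ in the complex case. For $\alpha>1$, define $\tau>0$ and $s(\alpha)$ by

$$\mathbb E\frac1{1+\tau Z}=1-\frac1\alpha,\qquad s(\alpha)=\frac1{\mathbb EZ^2}\,\mathbb E\frac{Z^2}{1+\tau Z}.\tag{4}$$

The function $s$ is continuous and increases strictly from $0$ to $1$. Put $\alpha_c=s^{-1}(1/4)$.

**Theorem 11 (Oversampling threshold).** *Let $x^\star\neq0$ be deterministic, and let $n\to\infty$ with $m/n\to\alpha>1$. Then $\sin^2\Theta\to s(\alpha)$ in probability.*

*If also $\|x^\star\|\to\infty$, the probability that $(\mathcal K,x^\star)$ is stable for all denoisers tends to $1$ for $\alpha>\alpha_c$ and to $0$ for $\alpha<\alpha_c$. Moreover, $\alpha_c\ge\mathbb EZ^2$.*

Solving (4) numerically gives $\alpha_c\approx3.18$ for real entries and $\alpha_c\approx2.20$ for complex entries. By comparison, $2n-1$ generic real measurements determine every signal up to sign (Balan et al., 2006). The proof is a standard leave-one-out computation, and related formulas for random projections appear in Dereziński et al. (2020).

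*Proof.* By scaling and rotation, we may compute $\Theta$ for $x^\star=e_1$. Then $d_r^\star=Z_r$ are independent copies of $Z$. The space $\mathcal V$ is the range of the matrix with rows $\sqrt{Z_r}\,a_r^\top$, where the $a_r\sim\mathcal N(0,I_{n-1})$ are independent of each other and of the $Z_r$. In particular, $J$ is almost surely injective for $m\ge n$. If $\Pi$ is the orthogonal projector onto $\mathcal V^\perp$, then

$$\|d^\star\|^2\sin^2\Theta=\sum_{r,j}Z_rZ_j\Pi_{rj}.$$

*Off-diagonal terms.* Multiplying each $a_r$ by an independent random sign $\varepsilon_r$ preserves the law and multiplies $\Pi_{rj}$ by $\varepsilon_r\varepsilon_j$. Since $\sum_j\Pi_{rj}^2\le1$,

$$\mathbb E\Big(\sum_{r\ne j}Z_rZ_j\Pi_{rj}\Big)^2=2\,\mathbb E\sum_{r\ne j}Z_r^2Z_j^2\Pi_{rj}^2\le2m\,\mathbb EZ^4 .$$

These terms therefore contribute $o(m)$ in probability.

*Diagonal terms.* Put $G=\sum_jZ_ja_ja_j^\top$ and $G_r=G-Z_ra_ra_r^\top$. The Sherman–Morrison formula gives

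$$\Pi_{rr}=\frac1{1+Z_rq_r},\qquad q_r=a_r^\top G_r^{-1}a_r,\qquad0\le\operatorname{tr}G_r^{-1}-\operatorname{tr}G^{-1}\le\|G_r^{-1}\| .$$

Choose $\eta>0$ with $\mathbb P(Z\ge\eta)>1/\alpha$. Applying (A3) to the rows with $Z_j\ge\eta$ shows that $\|G_1^{-1}\|=O(1/m)$ with probability tending to one. Given $G_1$, the variable $q_1$ has mean $\operatorname{tr}G_1^{-1}$ and variance $2\operatorname{tr}G_1^{-2}$. Hence $q_1-\tau_n\to0$ in probability, where $\tau_n=\operatorname{tr}G^{-1}$. Exchangeability and dominated convergence yield

$$\mathbb E\,\frac1m\sum_r(1+Z_r^2)\Big|\Pi_{rr}-\frac1{1+\tau_nZ_r}\Big|\to0 .\tag{5}$$

Since $\operatorname{tr}\Pi=m-n+1$, we obtain $\frac1m\sum_r(1+\tau_nZ_r)^{-1}\to1-1/\alpha$. Monotonicity in $\tau_n$ and the law of large numbers at $\tau\pm\varepsilon$ force $\tau_n\to\tau$ in probability. The same argument and (5) give $\frac1m\sum_rZ_r^2\Pi_{rr}\to\mathbb E[Z^2/(1+\tau Z)]$. Thus $\sin^2\Theta\to s(\alpha)$.

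If $\|x^\star\|\to\infty$, then $\rho^2\to\frac14$, and Corollary 7 gives the threshold. Finally, (4) implies

$$s(\alpha)\,\mathbb EZ^2=\frac1\tau-\frac1{\alpha\tau^2}\le\frac\alpha4,$$

so $\alpha_c\ge\mathbb EZ^2$. ∎

## 5 Global Behavior

We first show that Theorem 5 has no global counterpart, and then modify the update to obtain one.

### 5.1 Failure of Global Convergence

**Theorem 12 (Nonconvergence with a convex prior).** *Let $\omega=0$, and suppose $A_2=\operatorname{Re}(\mathcal K^\dagger\operatorname{diag}(d^\star)\mathcal K)$ is positive definite and not a multiple of $I$. There are a smooth convex function $G\ge0$ vanishing only at $x^\star$, a nonempty open set $\mathcal O$, and $c>0$ such that the following hold for all small $\lambda>0$.*

*(i) The map $\mathcal D=I-\lambda\nabla G$ is a firmly nonexpansive GS denoiser.*

*(ii) Every run of (1) that starts in $\mathcal O$ and obeys (2) is bounded and satisfies $\|x^{k+1}-x^k\|\ge c\lambda$ for all $k$.*

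The proof is in Appendix B.4. The hypothesis holds almost surely in the setting of Theorem 10. Indeed, $A_2\succeq J^\top J\succ0$. If $A_2$ were scalar, comparing its trace with $\langle x^\star,A_2x^\star\rangle$ would give $\operatorname{kurt}=1$. This is a null event, because $\operatorname{kurt}$ is a trigonometric polynomial with mean greater than one.

Hence the global convergence claimed by Chow et al. (2024) for the quartic kernel does not hold for general GS denoisers.

### 5.2 The Corrected PnP-iBPDCA

In (1), the input of the denoiser is $tp^k$, where $t+t^3\|p^k\|^2=1$ (Bolte et al., 2018). We add one term to this scalar equation:

$$x^{k+1}=\mathcal D(tp^k),\qquad t+t^3\|p^k\|^2+2t\big[g(tp^k)-\langle tp^k,\nabla g(tp^k)\rangle\big]=1 .\tag{6}$$

Let $u$ be the convex conjugate of $\frac12\|\cdot\|^2-g$, and put $\theta=u-\frac12\|\cdot\|^2$. Then $\mathcal D=\operatorname{prox}_\theta$ (Hurault et al., 2022). Define

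$$\phi(x)=\theta(x)\big(1+\|x\|^2+\theta(x)\big),\qquad F=h+\phi=u+u^2 .$$

**Theorem 13 (Global convergence of the corrected scheme).** *Suppose Assumption 1 holds and $d\ge0$. Let $\mathcal D$ be a GS denoiser with real analytic potential $g\ge0$. Fix $\vartheta\in[0,1)$, and choose $\beta_k\in[0,1]$ with $D_h(x^k,y^k)\le\vartheta D_F(x^{k-1},x^k)$.*

*(i) Equation (6) has a unique root in $(0,1]$, and $x^{k+1}$ minimizes $\phi+D_h(\cdot,\nabla h^*(p^k))$.*

*(ii) From every starting point, $\{x^k\}$ converges to a critical point of $\Psi=\lambda f+\phi$.*

*(iii) If $\omega=0$ and $g(x^\star)=0$, all runs started close to $x^\star$ converge to $x^\star$, whatever the value of $\Theta$.*

*Proof.* (i) The map $\mathcal D$ is an analytic diffeomorphism with inverse $\nabla u$. The function $u$ is $\frac12$-strongly convex, and $g\ge0$ gives $\theta\ge0$. Hence $\phi\ge0$, and $F$ is analytic and $\frac12$-strongly convex. By Fenchel's equality,

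$$u(\mathcal Dz)=\tfrac12\|z\|^2+g(z)-\langle z,\nabla g(z)\rangle .$$

So (6) reads $t\big(1+2u(\mathcal D(tp^k))\big)=1$. The left side is $0$ at $t=0$ and at least $1$ at $t=1$. It increases strictly, because $\frac{d}{dt}u(\mathcal D(tp))=t\langle p,\nabla\mathcal D(tp)p\rangle\ge0$. At the root,

$$\nabla F(x^{k+1})=\big(1+2u(x^{k+1})\big)\,tp^k=p^k,$$

which is the required optimality condition.

(ii) We follow the usual Lyapunov argument for inertial DC methods. Put $Q=h-\lambda f_1$. Then $\Psi=F-Q-\lambda f_2$, $0\le D_Q\le D_h$, and

$$\nabla F(x^{k+1})=\nabla Q(y^k)+\lambda\nabla f_2(x^k).\tag{7}$$

Since $f_2$ is convex,

$$
\begin{aligned}
\Psi(x^k)-\Psi(x^{k+1})&\ge D_F(x^k,x^{k+1})+D_Q(x^{k+1},y^k)-D_Q(x^k,y^k)\\
&\ge D_F(x^k,x^{k+1})-\vartheta D_F(x^{k-1},x^k).
\end{aligned}
$$

With $X^k=(x^k,x^{k-1})$ and $\mathcal H(x,x')=\Psi(x)+\frac{1+\vartheta}2D_F(x',x)$, this gives

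$$\mathcal H(X^k)-\mathcal H(X^{k+1})\ge\tfrac{1-\vartheta}8\|X^{k+1}-X^k\|^2.\tag{8}$$

Injectivity of $J$ makes $\mathcal K$ injective on $\mathbb R^n$. So $\Psi$ is coercive and the iterates are bounded. Equation (7) then gives $\|\nabla\mathcal H(X^{k+1})\|\le C\|X^{k+1}-X^k\|$. The sequence converges by (A4), and its limit is critical by (7).

(iii) Here $\Psi\ge0$, $\Psi(x^\star)=0$ and $\nabla^2\Psi(x^\star)\succeq\lambda A\succ0$. Thus $x^\star$ is the only critical point in some ball $\mathbb B_{2r}$, and $\Psi$ is bounded away from zero on $\mathbb B_{2r}\setminus\mathbb B_r$. By (8), all values $\Psi(x^k)$ and all squared step lengths are $O(\Psi(x^0))$. A run started close enough to $x^\star$ can neither enter nor jump over this shell, so its limit is $x^\star$. ∎

The correction costs a monotone scalar root search, and hence several denoiser calls per iteration.

## 6 Conclusions

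A Gaussian denoiser can safely follow the quartic Bregman step near the signal when $\sin\Theta>\rho$, and in general it cannot when $\sin\Theta<\rho$. Energy conservation and low kurtosis put coded diffraction on the stable side, while Gaussian measurements need a definite oversampling ratio. Global convergence fails for the original update and holds for the corrected one.

The threshold is a worst case over denoisers, and the destabilizing filter depends on $\mathcal K$ and $x^\star$. We have not quantified the basin in Theorem 5 or tested (6) with trained networks. The equality case remains open, as does local convergence of (1) under inertia that is larger than $0.3$ or oscillates indefinitely.

## Appendix A. Quoted Results

**(A1)** (Kirszbraun's theorem.) A nonexpansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$. Applying this to $2\mathcal D/\ell-I$ extends $1/\ell$-cocoercive maps.

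**(A2)** (Lee et al., 2019.) Let a $C^1$ self-map of $\mathbb R^n$ have an invertible Jacobian everywhere. The points whose orbits converge to a fixed point at which the Jacobian has spectral radius greater than one form a null set.

**(A3)** (Davidson and Szarek, 2001.) For $N\ge n$, the smallest singular value of an $N\times n$ standard real Gaussian matrix is at least $\sqrt N-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$.

**(A4)** (Attouch et al., 2013, Theorem 2.9.) Let $\mathcal H$ be real analytic and $\{X^k\}$ bounded. Suppose that, for some $a,b>0$ and all $k$,

$$\mathcal H(X^{k+1})+a\|X^{k+1}-X^k\|^2\le\mathcal H(X^k),\qquad\|\nabla\mathcal H(X^{k+1})\|\le b\|X^{k+1}-X^k\| .$$

Then $\{X^k\}$ converges.

## Appendix B. Deferred Proofs

### B.1 Proof of Lemma 4 (Frequency inequality)

For real $v$ we have $\langle v,A_2v\rangle=\sum_rd_r^\star|(\mathcal Kv)_r|^2\ge\|Jv\|^2$, with equality at $v=x^\star$. Thus $E=A_2-J^\top J$ satisfies $E\succeq0$ and $Ex^\star=0$. Since $A_1=A+A_2=\frac32A+E$,

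$$M=\tfrac32T-\tfrac12I-\tfrac\lambda{h_2}E.\tag{9}$$

The symmetric matrices $\hat T=H^{1/2}TH^{-1/2}$ and $\hat M=H^{1/2}MH^{-1/2}$ satisfy the same identity. By Assumption 1(ii), $\hat T\succeq\hat M\succeq0$.

Split a unit vector as $v=v_1+v_2$, with $v_1\in\mathbb Cx^\star$ and $v_2\perp x^\star$. Define $\kappa$, $\gamma\ge0$ and $\psi$ by

$$\kappa=v_1^\dagger\hat Tv_1+v_2^\dagger\hat Tv_2,\qquad\gamma e^{i\psi}=\frac{2\,v_2^\dagger\hat Tv_1}{\sqrt{1-\rho^2}},$$

and define $\kappa'$ like $\kappa$ with $\hat M$ in place of $\hat T$. Expanding and using (9),

$$v^\dagger Tv=\kappa+\gamma(\cos\psi+i\rho\sin\psi),\qquad v^\dagger Mv=\kappa'+\tfrac32\gamma(\cos\psi+i\rho\sin\psi).$$

Changing the phase of $v_1$ changes only $\psi$, so $\kappa+\gamma\le w$. Positive semidefiniteness and $\sqrt{1-\rho^2}\ge\frac67$ give

$$\kappa\ge\tfrac67\gamma,\qquad\kappa'\ge\tfrac97\gamma,\qquad\gamma\le\tfrac7{13}w.\tag{10}$$

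If $\langle v,Tv\rangle=w$, then $\gamma\cos\psi=\gamma$ and $\langle v,Mv\rangle=\kappa'+\frac32\gamma\ge0$. This proves (ii).

For (i), let $a=\operatorname{Re}v^\dagger Tv$, $b=\operatorname{Re}v^\dagger Mv$ and $c=\cos t$. The quantity to be bounded is

$$X=ac+\beta b(1-c)(1+2c)+\rho\gamma q\sin\psi,\qquad q=\big(1+\tfrac32\beta(1-2c)\big)\sin t .$$

*Case $c\ge-\frac12$.* Since $a\le w\le1$, (9) gives $b\le a$. Put $p=c+\beta(1-c)(1+2c)$. Then

$$X\le\kappa p+\gamma(p\cos\psi+\rho q\sin\psi)\le w\sqrt{p^2+q^2/4}.$$

We have $1-p=(1-c)(1-\beta(1+2c))\ge0$ and $1+p\ge1+c$. Hence $p^2+q^2/4\le1$ follows from

$$1-\beta(1+2c)\ge\tfrac14\big(1+\tfrac32\beta(1-2c)\big)^2 .$$

The difference of the two sides is concave in $\beta$ and in $c$ separately, so it suffices to check the corners. At $\beta=0$ the inequality reads $1\ge\frac14$. At $\beta=0.3$ it reads $0.1\ge0.075625$ for $c=1$, and $1\ge0.9025$ for $c=-\frac12$.

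*Case $c<-\frac12$.* By (10), $a\ge-\gamma/7$ and $b\ge-3\gamma/14$. Also $-2\le(1-c)(1+2c)\le0$ and $|q|\le2.35$. Therefore

$$X\le\big(\tfrac17+0.6\cdot\tfrac3{14}+1.175\big)\gamma\le\tfrac32\gamma\le w .\qquad∎$$

### B.2 Proof of Theorem 5 (Uniform local convergence)

The hypothesis implies $\sigma>0$. Fix $\varepsilon>0$ with $\ell(w+4\varepsilon)<1$.

*Step 1: a decay estimate.* Suppose a sequence $\{e^k\}_{k\ge-1}$ satisfies

$$\|e^{k+1}\|^2\le\ell\big\langle e^{k+1},Te^k+\beta_kM(e^k-e^{k-1})+r^k\big\rangle,\qquad\|r^k\|\le\varepsilon(\|e^k\|+\|e^{k-1}\|).\tag{11}$$

Put $N_k=\|e^k\|^2+\|e^{k-1}\|^2$. We claim that $N_k\le C\nu^{2k}N_0$ for constants $C$ and $\nu<1$ that do not depend on the sequence. By Cauchy–Schwarz, $N_{k+1}\le C_0N_k$.

First suppose (11) holds for $0\le k<K$ with a constant $\beta$ and with $2\varepsilon$ in place of $\varepsilon$. Let $\tilde e^k=e^k$ for $1\le k\le K$, and $\tilde e^k=0$ otherwise. Put $\Sigma=\sum_k\|\tilde e^k\|^2$. Parseval's identity and Lemma 4(i), applied to the vectors $\sum_k\tilde e^k\exp(-ikt)$, give

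$$\sum_{k\in\mathbb Z}\big\langle\tilde e^{k+1},T\tilde e^k+\beta M(\tilde e^k-\tilde e^{k-1})\big\rangle\le w\Sigma .$$

The corresponding sum for $e^k$ over $0\le k<K$ differs only in the terms $k=0,1$, by $O(N_0)$. The remainders contribute at most $4\varepsilon(\Sigma+N_0)$. Summing (11) therefore gives

$$\Sigma\le\ell(w+4\varepsilon)\Sigma+C_1N_0 .$$

Hence $\sum_{k=0}^KN_k\le C_2N_0$, with $C_2>1$ independent of $K$ and $\beta$.

The same bound holds from any starting index. So the tails $S_j=\sum_{k=j}^KN_k$ satisfy $S_j\le C_2(S_j-S_{j+1})$, and

$$N_j\le C_2(1-1/C_2)^jN_0 .$$

For variable inertia, split the indices into at most $1+B\|M\|/\varepsilon$ intervals such that $\|M\|\,|\beta_k-\beta|\le\varepsilon$ on each, where $\beta$ is the first value on that interval. Absorb the difference into $r^k$ and apply the last bound on each interval. This proves the claim.

*Step 2: localization.* Choose $r>0$ so small that, for $\|\omega\|\le r$, the following hold on $\mathbb B_r\times\mathbb B_r$: the remainder $R$ is $\varepsilon/3$-Lipschitz in each variable, and the right side of (3) lies in $\mathbb B_{r_0}$.

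Define a modified iteration by projecting both arguments of $R$ onto $\mathbb B_r$ and extending $\mathcal D$ from $\mathbb B_{r_0}$ by (A1). By cocoercivity, the difference of any two modified runs with the same $\{\beta_k\}$ satisfies (11).

Taking $\beta_k\equiv0$, Step 1 shows that some power of the modified iteration map is a contraction of $\mathbb R^n$. The map therefore has a unique fixed point $\bar x$. The constant sequence $\bar x$ is a modified run for every inertia sequence. Step 1 now gives $\|x^k-\bar x\|\le C\nu^k\|x^0-\bar x\|$ for all modified runs.

*Step 3: the error of the limit.* Put $v=\bar x-\mathcal Dx^\star$ and $\Delta=\|\omega\|+\|\mathcal Dx^\star-x^\star\|$. Apply cocoercivity to $x^\star$ and the denoiser input at $\bar x$. Since $\|R(x^\star,x^\star)\|=O(\|\omega\|)$, we get

$$\|v\|^2\le\ell(w+\varepsilon)\|v\|^2+C\Delta\|v\| .$$

Thus $\|\bar x-x^\star\|=O(\Delta)$. If $c$ is small, all $x^k$ and $y^k$ stay in $\mathbb B_r$, so the modified run coincides with (1). ∎

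### B.3 Proof of Theorem 6 (Instability)

Take a real unit vector $v$ with $\langle v,Tv\rangle=w$. Choose $\ell'\in(0,\ell)$ and $q$ with $1<q<\ell'w$. For small $\varepsilon>0$, set

$$W=\ell'vv^\top+\varepsilon(I-vv^\top).$$

Then $\|I-W\|<1$, so $\mathcal D$ is a GS denoiser.

(i) Write $x^k-x^\star=a_kv+u^k$ with $u^k\perp v$. For $r,\eta\in(0,1)$, consider the conditions

$$0<a_{k-1}\le a_k,\qquad\|u^k\|\le\eta a_k,\qquad\|u^{k-1}\|\le\eta a_k.\tag{12}$$

If (12) holds and $a_k\le r$, then (3) gives

$$a_{k+1}\ge\ell'wa_k+\ell'\beta_k\langle v,Mv\rangle(a_k-a_{k-1})-C(\eta+r)a_k,\qquad\|u^{k+1}\|\le C\varepsilon a_k,$$

where $C$ is independent of $r,\eta,\varepsilon$ and $\beta_k$. The inertial term is nonnegative by Lemma 4(ii).

Choose $r,\eta$ with $C(\eta+r)\le\ell'w-q$, and then $\varepsilon$ with $C\varepsilon\le\eta$. Now $a_{k+1}\ge qa_k$, and (12) holds at $k+1$. So every run started in the cone $\|u^0\|<\eta a_0$ reaches $a_k>r$.

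(ii) The function $h-\lambda f$ is strongly convex. Hence the iteration map $\mathcal D\circ\nabla h^*\circ\nabla(h-\lambda f)$ has an invertible Jacobian everywhere. Its Jacobian at $x^\star$ is $WT$. As $\varepsilon\to0$, this matrix tends to $\ell'vv^\top T$, which has the eigenvalue $\ell'w>1$. For small $\varepsilon$, (A2) applies. ∎

### B.4 Proof of Theorem 12 (Nonconvergence)

*Step 1: a point with rotation.* Let $V(x)=-\nabla^2h(x)^{-1}\nabla f(x)$. This field is analytic, and at the origin

$$V(x)=\nabla\Big[\tfrac12(1-\|x\|^2)\langle x,A_2x\rangle-f_1(x)\Big]-\langle x,A_2x\rangle x+O(\|x\|^5).$$

The skew part of its Jacobian is therefore $A_2xx^\top-xx^\top A_2+O(\|x\|^4)$.

Choose a direction $v$ that is not an eigenvector of $A_2$ and satisfies $\langle A_2v,x^\star\rangle<0$. Let $\hat x$ be a small positive multiple of $v$. Then $\nabla V(\hat x)=Q+\Omega$, where $Q$ is symmetric positive definite and $\Omega\ne0$ is skew. Moreover,

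$$b:=\tfrac14\langle V(\hat x),\hat x-x^\star\rangle>0 .$$

*Step 2: a trapping set.* Let $\Pi$ be the orthogonal projector onto the range of $\Omega$. Put

$$U(s)=\tfrac14\|s\|^4+\tfrac12\|s\|^2-\|\Pi s\|^2,\qquad\mathcal A=\{U\le-\tfrac18\}.$$

Then $\nabla U(s)\perp\Omega s$ and $\nabla^2U\succeq-I$. The only critical values of $U$ are $0$ and $-\frac14$. The set $\mathcal A$ is compact, has nonempty interior and lies in $\{\|s\|<2\}$. Also, $\Omega s\ne0$ on $\mathcal A$.

*Step 3: the potential.* Let $\varepsilon$ be the smallest eigenvalue of $Q$. For small $r>0$, define the convex function

$$G_0(x)=\langle V(\hat x),x-\hat x\rangle+\tfrac12\langle x-\hat x,Q(x-\hat x)\rangle+\varepsilon r^2U\big((x-\hat x)/r\big).$$

Let $G_1$ be the supremum of its tangent planes at points with $\|x-\hat x\|\le3r$. Then $G_1$ is convex and Lipschitz, $G_1=G_0=O(r)$ on that ball, and $G_1(x^\star)=-4b+O(r)$. Set

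$$G_2(x)=\max\Big\{G_1(x),\ b\,\frac{\|x-x^\star\|^2}{\|\hat x-x^\star\|^2}-2b\Big\}.$$

For small $r$, this function equals $G_0$ on the ball. It equals the quadratic near $x^\star$ and outside a compact set.

Convolve $G_2$ with a sufficiently narrow radial mollifier and subtract the minimum. The result $G$ is smooth and convex, has bounded Hessian, and vanishes only at $x^\star$. This proves (i). We may also arrange that $\|\nabla G-\nabla G_0\|\le r^2$ for $\|x-\hat x\|\le2r$. On $\mathcal A$ we then have

$$\Phi(s):=r^{-1}(V-\nabla G)(\hat x+rs)=\Omega s-\varepsilon\nabla U(s)+O(r).$$

Fix $r$ so small that $\Phi\ne0$ on $\mathcal A$ and $\langle\nabla U,\Phi\rangle<0$ on the compact shell $\{-\frac15\le U\le-\frac18\}$.

*Step 4: the iterates.* Write $x^k=\hat x+rs^k$, and let $\mathcal O=\hat x+r\operatorname{int}\mathcal A$. Suppose inductively that

$$s^{k-1},s^k\in\mathcal A,\qquad\|s^k-s^{k-1}\|\le2\lambda\max_{\mathcal A}\|\Phi\| .$$

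This holds at $k=0$. Condition (2) and strong convexity of $h$ give $\|y^k-x^k\|=O(\lambda^{3/2})$. Expanding (1), we obtain

$$s^{k+1}=s^k+\lambda\Phi(s^k)+O(\lambda^{3/2}),$$

uniformly in $k$. For small $\lambda$, the bound on the step persists. If $s^k$ lies in the shell, then $U$ decreases. Otherwise $U(s^k)<-\frac15$, and $U$ changes by only $O(\lambda)$. In both cases $s^{k+1}\in\mathcal A$, which closes the induction. Finally,

$$\|x^{k+1}-x^k\|\ge\tfrac12r\lambda\min_{\mathcal A}\|\Phi\|\quad\text{for every }k .\qquad∎$$
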